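# Some OT typologies force HG to overgenerate, whatever the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri (2010) translates the comparative rows of Optimality Theory (OT) into rows of Harmonic Grammar (HG), so that a tableau is OT-compatible exactly when its translation is HG-compatible. This paper asks whether the constraints can be translated as well. With the underlying forms and their candidates held fixed, is every OT typology the HG typology of some constraint set? It is not. I then study the smallest HG typology that contains a given OT typology, where the minimum is over all constraint sets of any size. The system of all rows on $n$ constraints with a unique L and at least one W has $n!$ OT languages, and its smallest containing HG typology has $2^{n^2/2+O(n\log n)}$ languages. For the worst OT typology with $T$ languages, the smallest containing HG typology has $2^{\Theta(T^2)}$ languages. This worst case is reached by $T$ languages that each ban a single marked structure, provided forms can combine these structures freely.

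## 1 Introduction

Over a given finite set of forms and a given constraint set, every language of *Optimality Theory* (henceforth: OT; Prince and Smolensky 2004) is also a language of *Harmonic Grammar* (henceforth: HG; Legendre et al. 1990). HG usually has further languages, because light constraints can gang up against a heavy one. Whether this counts against HG has been debated at length; see Pater et al. (2007), Pater (2009) and Bane and Riggle (2010a). An important point in that debate is that the extra languages depend on the constraints, and that a theory with weights need not use the constraints designed for a theory with rankings.

A result of Magri (2010) suggests that a change of constraints might remove the extra languages altogether. Take an OT-comparative row with $w$ entries equal to W, and replace each W by $1$, each E by $0$ and each L by $-w$. Magri proves that a tableau is OT-compatible iff the tableau *derived* from it in this way is HG-compatible. Thus, the derived rows show no unwanted gang effects.

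Derived rows are not differences of violation counts, though. Exchanging winner and loser negates a row of differences, and (1) shows that it need not negate a derived row.

(1) $\quad[\,\mathrm W\ \mathrm W\ \mathrm L\,]\ \mapsto\ [\,1\ \ 1\ \ {-2}\,],\qquad [\,\mathrm L\ \mathrm L\ \mathrm W\,]\ \mapsto\ [\,{-1}\ \ {-1}\ \ 1\,]$

The translation therefore yields an HG problem for each language separately, but no HG constraint set for the typology as a whole. This raises question (2), which to my knowledge has not been studied.

(2) Keep the underlying forms and the candidates of an OT system, but allow any constraints, in any number. Can the HG typology be made equal to the OT typology? If not, how small can it be while still containing the OT typology?

Section 2 makes the question precise. Section 3 shows that equality can fail already for three underlying forms, and then treats rows with a unique L. Section 4 determines the worst case over all typologies of a given size, up to a constant in the exponent. The main results are collected in (3).

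(3)

| System | OT languages | Smallest HG typology containing them |
|---|---|---|
| all rows on $n$ constraints with a unique L and some W | $n!$ | between $2^{n(n-1)/2}$ and $n^{2n}\,2^{n(n-1)/2}$ |
| a subsystem with at most $n2^b$ forms, $1\le b<n$ | at most $(b+1)^n$ | between $2^{b(n-b)}$ and $(e2^b)^n$ |
| worst case with $T\ge 250$ languages | $T$ | between $2^{T^2/32}$ and $3^{T^2}$ |

For the system in the first line, the original constraints yield $2^{(1+o(1))n^2}$ HG languages. Redesigning the constraints can thus shrink this typology to roughly its square root, and no further. The lower bounds concern fixed candidate sets, and subsection 3.3 explains the role of this assumption. The longer proofs are in the Appendix.

## 2 Description of the problem

Subsection 2.1 defines the quantity to be studied. Subsection 2.2 restates it geometrically. Subsection 2.3 reviews related work.

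### 2.1 Basic description of OT and HG typologies

Fix a finite set $\mathcal X$ of underlying forms and a finite candidate set $Gen(x)$ for each $x\in\mathcal X$. A *constraint* assigns a nonnegative integer $C(x,y)$ to each candidate $y\in Gen(x)$. A *language* $L$ selects one candidate $L(x)$ for each form $x$.

A ranking *generates* $L$ iff, for every $x$ and every candidate $y\ne L(x)$, some constraint distinguishes $y$ from $L(x)$ and the highest such constraint prefers $L(x)$. A nonnegative weight vector $\boldsymbol\theta$ *generates* $L$ iff (4) holds for every $x$ and every $y\neq L(x)$.

(4) $\quad\sum_k\theta_k\big(C_k(x,y)-C_k(x,L(x))\big)>0$

The *OT typology* and the *HG typology* of a constraint set are the sets of languages generated by its rankings and by its weight vectors.

Let $\mathcal L$ be a nonempty set of languages. A *cover* of $\mathcal L$ is a finite constraint set, over the same forms and candidates, whose HG typology contains $\mathcal L$. Question (2) is about the quantity (5).

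(5) $\quad\kappa(\mathcal L)=$ the least number of languages in the HG typology of a cover of $\mathcal L$.

Thus, $\mathcal L$ is an HG typology iff $\kappa(\mathcal L)=|\mathcal L|$.

The corresponding question for OT is trivial. Introduce one constraint $C_L$ for each $L\in\mathcal L$, as in (6).

(6) $\quad C_L(x,y)=0$ if $y=L(x)$, and $C_L(x,y)=1$ otherwise.

The top ranked constraint decides every competition, so the OT typology of (6) is exactly $\mathcal L$. In particular, every HG typology is an OT typology. The constraints (6) also show that covers exist, since putting all the weight on $C_L$ generates $L$.

### 2.2 A geometric notation for systems with two candidates

Suppose that every form has two candidates, called $+$ and $-$. The *comparative row* of $x$ has a W for each constraint that prefers $+$, an L for each that prefers $-$, and an E elsewhere. Given a cover with $N$ constraints, define the linear function (7).

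(7) $\quad h_x(\boldsymbol\theta)=\sum_{k=1}^N\theta_k\big(C_k(x,-)-C_k(x,+)\big)$

The winner for $x$ is the sign of $h_x(\boldsymbol\theta)$. No $h_x$ is identically zero, because a cover generates some language. Since (4) is strict, it suffices to consider weights in the open orthant $K=(0,\infty)^N$. The HG languages therefore correspond to the regions into which the hyperplanes $H_x=\{h_x=0\}$ cut $K$.

More generally, let $K$ be an open convex subset of a finite-dimensional real vector space, and $\mathcal H$ a finite set of hyperplanes through the origin. A *flat* is an intersection of members of $\mathcal H$, the whole space included. I use three counts:

- $r(K,\mathcal H)$ is the number of regions;
- $f(K,\mathcal H)$ is the number of flats that meet $K$;
- $u(K,\mathcal H)$ is the number of subsets of $\mathcal H$ that have linearly independent normals and whose intersection meets $K$.

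The following facts are classical; see Zaslavsky (1975). Appendix A.1 recalls the proof.

**Claim 1** *For $H\in\mathcal H$, let $\mathcal H'=\mathcal H\setminus\{H\}$ and $\mathcal H''=\{H'\cap H: H'\in\mathcal H'\}$. Then*

(8) $\quad r(K,\mathcal H)=r(K,\mathcal H')+r(K\cap H,\mathcal H'').$

*Furthermore, $f(K,\mathcal H)\le r(K,\mathcal H)\le u(K,\mathcal H)$.* ■

By (8), deleting forms never increases the number of languages. Also, $N$ independent hyperplanes meet only at the origin. Hence $M$ hyperplanes cut the open orthant of $\mathbb R^N$ into at most $\sum_{j<N}\binom Mj$ regions.

The lower bounds below only use the fact that $K$ is open and convex. They therefore also hold for real-valued constraints and for weights of either sign.

### 2.3 What is currently known

The basic inclusion is due to Prince and Smolensky (2004), and is recalled as claim 1 of Magri (2010).

**Claim 2** *Over a finite set of forms and candidates, the HG typology of a constraint set contains its OT typology.* ■

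The gap between the two typologies has been measured for particular constraint sets. For instance, Bane and Riggle (2010b) report 12 OT languages and 23 HG languages for a basic syllable system. Mai and Baković (2020) close the gap from the OT side, by adding conjoined constraints. Neither work bounds the gap over all HG constraint sets.

Outside phonology, the sign patterns of a convex set have been studied by Lawrence (1983) and Bandelt et al. (2018). The example in subsection 3.1 rests on the well-known connectedness of these patterns. The induction in claim 3 resembles the one behind the lower bound of Yajima and Ibaraki (1965) on the number of threshold functions. Their count concerns one fixed arrangement, whereas here the arrangement is unknown.

The closest result is due to Chase et al. (2024). They show by topological methods that an extremal concept class of VC dimension $d$ has dual VC dimension at most $2d+1$. Applied to a cover in general position of the $T$ languages of section 4, their theorem yields $2^{(T-1)/2}$ languages. I use their idea in claim 9. The new steps are to dispense with general position and to raise the count to $2^{\Omega(T^2)}$, which is the correct order of the exponent.

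## 3 The translation does not extend from rows to constraints

### 3.1 Main claim

I start with an example. Consider two marked structures $a$ and $b$, and three forms $x_a,x_b,x_{ab}$ that contain the first, the second, and both. Each form either surfaces faithfully ($+$) or is repaired ($-$). Two markedness constraints and one faithfulness constraint give the rows (9).

(9)

| | $M_a$ | $M_b$ | $F$ |
|---|---|---|---|
| $x_a$ | L | E | W |
| $x_b$ | E | L | W |
| $x_{ab}$ | L | L | W |

OT generates the four languages $(+,+,+)$, $(-,+,-)$, $(+,-,-)$ and $(-,-,-)$. Take any cover of them. The forms $x_a$ and $x_{ab}$ receive the same sign in the first language and opposite signs in the third. Hence their hyperplanes are distinct, and meet in codimension two.

Now join weight vectors for the first two languages by a segment, moving one end slightly so that the segment misses that intersection. The form $x_b$ stays faithful along the segment, while $x_a$ and $x_{ab}$ change sign at different points. The cover thus generates $(+,+,-)$ or $(-,+,+)$.

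The former language is a gang effect. The latter bans $a$ on its own but tolerates it next to $b$. No constraint set avoids both, so the first part of question (2) has a negative answer.

To obtain large bounds, I iterate this argument inside the hyperplanes. Consider $n$ constraints. For an index $i$ and a nonempty set $W$ of other indices, define a form $x_{i,W}$ by (10).

(10) $\quad$ Candidate $+$ violates $C_i$ once. Candidate $-$ violates once each $C_j$ with $j\in W$. There are no other violations.

The row of $x_{i,W}$ has its unique L at $i$ and its W's at $W$. A *triangular system* is given by a family $\mathcal W_i$ of nonempty subsets of $\{1,\dots,i-1\}$ for each $i$. Its forms are the $x_{i,W}$ with $W\in\mathcal W_i$.

**Claim 3** *The OT typology $\mathcal L$ of a triangular system satisfies*

(11) $\quad\kappa(\mathcal L)\ \ge\ \prod_{i=1}^n\big(1+|\mathcal W_i|\big).$ ■

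The proof is in Appendix A.2, and its idea is as follows. Moving $C_n$ from the top of a ranking to the bottom flips every form $x_{n,W}$ and no other form. By convexity, each hyperplane of a form $x_{n,W}$ therefore contains weights for all the OT languages of the remaining forms. Each such hyperplane is then itself subject to the bound for $n-1$ constraints.

### 3.2 Further consequences

Let $\mathcal U_n$ be the OT typology of the system that has all the forms (10). These are all the rows with a unique L and at least one W, which is the setting of Magri's (2010, §4.4) first convergence proof. The forms with $|W|=1$ reveal the whole ranking, so $|\mathcal U_n|=n!$. For this system, claim 3 is sharp to first order in the exponent.

**Claim 4** *For every $n\ge2$,*

(12) $\quad 2^{n(n-1)/2}\ \le\ \kappa(\mathcal U_n)\ \le\ n^{2n}\,2^{n(n-1)/2}.$

*The original constraints (10) instead generate $2^{(1+o(1))n^2}$ HG languages.* ■

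The cover that attains the upper bound has the same $n$ constraints and the same comparative rows as (10). Only the violation counts change, and they become very large. Thus, adding constraints gains nothing to first order over rescaling the original ones.

The system of claim 4 has exponentially many forms, but overgeneration does not depend on that. For $1\le b<n$, let $\mathcal B_{n,b}$ be the OT typology of the triangular system in which $\mathcal W_i$ consists of all nonempty sets of indices $j\geq 1$ with $i-b\le j<i$.

**Claim 5** *This system has at most $n2^b$ forms and at most $(b+1)^n$ OT languages, and*

(13) $\quad 2^{b(n-b)}\ \le\ \kappa(\mathcal B_{n,b})\ \le\ (e2^b)^n.$

*The upper bound holds for the original constraints.* ■

For $b=2$ there are at most $4n$ forms and $3^n$ OT languages, while every cover has at least $4^{n-2}$ languages. For $b=\lceil\log_2n\rceil$ there are $O(n^2)$ forms and at most $(2+\log_2n)^n$ OT languages, while the best cover has $n^{(1+o(1))n}$. In the latter case, no redesign improves on the original constraints to first order in the exponent. Claims 4 and 5 are proved in Appendix A.3.

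### 3.3 A digression on additional candidates

I now explain how Magri's translation escapes these bounds. Take any system with two candidates per form. For each form $x$, let $g_x^+$ be the linear function of the weights whose coefficients are the derived row with $+$ as the winner. Define $g_x^-$ likewise with $-$ as the winner.

Magri's (2010) claim 2 says that, if nonnegative weights are HG-compatible with a derived row, then every ranking that respects the order of the weights is OT-compatible with the original row. Hence $g_x^+$ and $g_x^-$ are never both positive. But they can both be negative, as in (1) with weights $(2,2,3)$.

Fill this gap with a third candidate $\bot$. Choose violation counts so that $+$, $-$ and $\bot$ have weighted sums $-g_x^+$, $-g_x^-$ and $0$, up to a common term that makes the counts nonnegative. Then $+$ wins iff $g_x^+>0$, and $-$ wins iff $g_x^->0$. A language that never selects $\bot$ is thus generated iff its derived tableau is HG-compatible. By Magri's claim 3, that holds iff its original tableau is OT-compatible. This proves claim 6.

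**Claim 6** *Given a system with two candidates per form, add a third candidate $\bot$ to each form. There is a constraint set for which the HG languages that never select $\bot$ are exactly the original OT languages.* ■

The translation can therefore be realized by constraints if one adds a null output and disregards the languages that use it. Claim 4 measures the cost of requiring one of the original candidates to win.

## 4 Overgeneration forced by few languages

The typology $\mathcal U_n$ is already large. This section asks how many HG languages can be forced by a typology with only a few members.

### 4.1 Languages that ban a single structure

Extend example (9) to $T$ marked structures. For each $S\subseteq\{1,\dots,T\}$, let $x_S$ be a form that contains exactly the structures in $S$. Let $L_t$ be the language (14), which bans structure $t$ and nothing else.

(14) $\quad L_t(x_S)=-$ if $t\in S$, and $L_t(x_S)=+$ otherwise.

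In the usual OT analysis, $L_t$ ranks $M_t$ above faithfulness and all other markedness constraints below it. With the $T$ binary constraints (6), the set $\{L_1,\dots,L_T\}$ is an entire OT typology.

**Claim 7** *(a) If all the forms $x_S$ are present and $T\ge250$, then*

(15) $\quad\kappa(\{L_1,\dots,L_T\})\ \ge\ 2^{T^2/32}.$

*(b) Every set $\mathcal L$ of $T$ languages, with any number of candidates per form, satisfies $\kappa(\mathcal L)\le3^{T^2}$.* ■

The largest value of $\kappa$ over OT typologies with $T$ languages is therefore $2^{\Theta(T^2)}$. Part (a) also applies to every typology that includes the languages (14). In particular, it applies to the usual markedness and faithfulness typology, which has $2^T$ OT languages.

### 4.2 Forms of bounded complexity

Short forms cannot contain many marked structures. Suppose then that only the forms $x_S$ with $|S|\le s$ are present, so that there are $O(T^s)$ forms for fixed $s$. The exponent of $\kappa$ turns out to be quadratic in $s$.

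**Claim 8** *For every fixed $s\ge3$ there are constants $c_s,c'_s>0$ such that, for all large $T$, the languages (14) restricted to the forms with $|S|\le s$ satisfy*

(16) $\quad c_s\,T^{\lfloor s^2/8\rfloor}\ \le\ \kappa(\{L_1,\dots,L_T\})\ \le\ c'_s\,T^{s(s+1)/2}.$ ■

### 4.3 A more abstract look

The proof of claim 3 uses rankings that control many forms independently. With only $T$ languages, at most $\log_2T$ forms can be controlled independently, so another source of intersections is needed. It is supplied by the following version of the theorem of Chase et al. (2024), which does not assume general position.

**Claim 9** *Let $k\ge1$. Let $p_1,\dots,p_{2k+1}$ be points of a real vector space, and $\mathcal G$ a finite set of linear functions, none of which vanishes at any $p_j$. Suppose that, for every split of the points into two nonempty parts, some member of $\mathcal G$ is positive on one part and negative on the other. Then some $k$ linearly independent members of $\mathcal G$ vanish at a common point of the convex hull of $p_1,\dots,p_{2k+1}$.* ■

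Claim 9 produces a single flat. To produce many, I apply it to a sparse random sample of the forms, in the manner of Clarkson and Shor (1989). Every sample must determine a flat. But each flat is unlikely to be determined by the sample, because it cannot lie on too many of the hyperplanes. The outcome is claim 10.

**Claim 10** *Let $k\ge1$ and $2k+1\le T$, and let $\mathcal Y$ be a nonempty family of subsets of $\{2k+2,\dots,T\}$. Suppose that the form $x_{J\cup Y}$ is present for every $Y\in\mathcal Y$ and every $J\subseteq\{1,\dots,2k+1\}$ with $1\le|J|\le k$. Then*

(17) $\quad\kappa(\{L_1,\dots,L_T\})\ \ge\ \big(|\mathcal Y|/D\big)^k,\qquad\text{where } D=\sum_{j\le k}\binom Tj.$ ■

Claims 9 and 10 are proved in Appendices A.4 and A.5, and claims 7 and 8 are derived in Appendix A.6. I have not determined the exact constant in the exponent of claim 7, nor the exact exponent in claim 8.

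## A Appendices

### A.1 Proof of claim 1

*Proof.* A region of $\mathcal H'$ is cut in two by $H$ iff it meets $H$. The nonempty intersections of these regions with $H$ are exactly the regions of $\mathcal H''$ in $K\cap H$. This gives (8).

The two inequalities follow by induction on $|\mathcal H|$. For empty $\mathcal H$, all three counts equal $1$, or $0$ if $K$ is empty.

A flat not contained in $H$ is a flat of $\mathcal H'$, and a flat contained in $H$ is a flat of $\mathcal H''$. Hence $f(K,\mathcal H)\le f(K,\mathcal H')+f(K\cap H,\mathcal H'')$.

Next, choose for each member of $\mathcal H''$ one member of $\mathcal H'$ that it comes from. An independent subset of $\mathcal H''$ then lifts, together with $H$, to an independent subset of $\mathcal H$ with the same intersection. Hence $u(K,\mathcal H)\ge u(K,\mathcal H')+u(K\cap H,\mathcal H'')$. Comparison with (8) completes the induction. □

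### A.2 Proof of claim 3

*Proof.* Let $X_i$ be the set of forms $x_{j,W}$ with $j\le i$. They only involve $C_1,\dots,C_i$. Let $\mathcal L_i$ be their OT typology, and let $B_i=\prod_{j\le i}(1+|\mathcal W_j|)$. I prove statement (18) by induction on $i$. The case $i=n$ implies the claim.

(18) Let $K$ be an open convex subset of any finite-dimensional real vector space, and let $h_x$, for $x\in X_i$, be linear functions on that space. If every language in $\mathcal L_i$ is the sign pattern of these functions at some point of $K$, then their hyperplanes cut $K$ into at least $B_i$ regions.

For $i=1$ there are no forms, $K$ is nonempty and $B_1=1$. Assume (18) for $i-1$, and take $K$ and the functions $h_x$ as in (18) for $i$. The induction step has three parts.

*First*, fix $z\in X_i\setminus X_{i-1}$ and $L\in\mathcal L_{i-1}$. Take a ranking of $C_1,\dots,C_{i-1}$ that generates $L$. Adding $C_i$ at the bottom gives $z$ the sign $+$, and adding it at the top gives $z$ the sign $-$. Neither changes $L$.

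Hence $K$ has two points with pattern $L$ on $X_{i-1}$ and opposite signs on $z$. The segment between them stays in $K$, keeps the pattern $L$, and crosses $H_z$. So $K\cap H_z$ realizes every language of $\mathcal L_{i-1}$. By the induction hypothesis in the space $H_z$, the hyperplanes of $X_{i-1}$ cut $K\cap H_z$ into at least $B_{i-1}$ regions.

*Second*, the hyperplane $H_z$ differs from those of all other forms in $X_i$. For $x\in X_{i-1}$, the crossing point just found lies on $H_z$ but not on $H_x$. Now consider two distinct forms $x_{i,W}$ and $x_{i,W'}$, and say that $j\in W\setminus W'$. They have the same sign when $C_i$ is top ranked. They have opposite signs when $C_j$ is first and $C_i$ is second. Hence their linear functions are not proportional.

*Third*, start with the hyperplanes of $X_{i-1}$. By the induction hypothesis, they cut $K$ into at least $B_{i-1}$ regions. Add the $|\mathcal W_i|$ new hyperplanes one at a time. By (8), adding $H_z$ increases the count by the number of regions into which the hyperplanes already present cut $K\cap H_z$. By the first part, that number is at least $B_{i-1}$. The total is at least $(1+|\mathcal W_i|)B_{i-1}=B_i$. □

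### A.3 Proof of claims 4 and 5

*Proof of claim 4.* The system contains the triangular system in which $\mathcal W_i$ consists of all nonempty subsets of $\{1,\dots,i-1\}$. Claim 3 gives the lower bound $\prod_i2^{i-1}=2^{n(n-1)/2}$.

For the upper bound, I use a forest argument familiar from tropical geometry (Develin and Sturmfels 2004). List the forms in any order, and set $c_1=2$ and $c_{q+1}=(nc_q)^n$. If $x_{i,W}$ is the $q$th form, let its candidate $-$ violate each constraint in $W$ exactly $c_q$ times instead of once. The comparative rows do not change, so the new constraints are a cover by claim 2. The hyperplane of this form is (19).

(19) $\quad\theta_i=c_q\sum_{j\in W}\theta_j$

By claim 1, it suffices to count the sets $A$ of forms whose hyperplanes share a point $\boldsymbol\theta$ with positive coordinates. Fix such a set and such a point. Order the constraints by nonincreasing weight, breaking ties arbitrarily. For $x_{i,W}\in A$, let $j$ be the earliest member of $W$ in this order, and draw an edge between $i$ and $j$. If this form is the $q$th, then (19) gives (20).

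(20) $\quad\log c_q\ \le\ \log\theta_i-\log\theta_j\ \le\ \log(nc_q)$

In particular, $i$ precedes $j$.

These edges form a forest. Suppose instead that they contain a cycle, possibly a pair of parallel edges, and let $q$ be the largest index on it. The difference (20) along that edge is at least $\log c_q=n\log(nc_{q-1})$. The differences along the other edges of the cycle sum to at most $(n-1)\log(nc_{q-1})$. This contradicts the triangle inequality.

Hence $|A|\le n-1$, and at most $a-1$ edges have both ends among the first $a$ constraints. Sort the forms of $A$ by the position of their endpoint $j$. The $a$th form must then have $j$ in position $a+1$ or later, so its set $W$ lies among the last $n-a$ constraints.

Given the order of the constraints, the $a$th form can thus be chosen, or be absent, in at most $1+n(2^{n-a}-1)\le n2^{n-a}$ ways. The number of sets $A$ is therefore at most (21).

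(21) $\quad n!\prod_{a=1}^{n-1}n2^{n-a}\ \le\ n^{2n}\,2^{n(n-1)/2}$

Finally, consider the original constraints. There are fewer than $n2^n$ forms, so claim 1 gives at most $(n2^n)^n$ HG languages. Conversely, the signs of $\sum_{j\in W}\theta_j-\theta_n$ on the forms $x_{n,W}$ realize every nonconstant increasing threshold function of $n-1$ Boolean variables. Every threshold function becomes increasing after negating some variables, which costs a factor of at most $2^{n-1}$ in the count. Zuev (1989) proves that there are $2^{(1+o(1))m^2}$ threshold functions of $m$ variables. This gives the matching lower bound. □

*Proof of claim 5.* Each family $\mathcal W_i$ has fewer than $2^b$ members, and $1+|\mathcal W_i|=2^b$ for $i>b$. This gives the number of forms and, by claim 3, the lower bound.

An OT language is determined by the relative ranking of the pairs of constraints whose indices differ by at most $b$. Once these are known for indices below $i$, the at most $b$ constraints just before $C_i$ are totally ordered, and $C_i$ has at most $b+1$ positions among them. Hence there are at most $(b+1)^n$ OT languages.

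The original constraints are a cover by claim 2. By claim 1, they generate at most $\sum_{j\le n}\binom{n2^b}{j}\le(e2^b)^n$ languages. □

### A.4 Proof of claim 9

I use the Borsuk–Ulam theorem in the following form: every continuous odd map from the sphere $S^m$ to $\mathbb R^m$ has a zero (Matoušek 2003).

*Proof.* Suppose that the conclusion fails. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^{2k+1}$. For $q\in\Delta$, write $h(q)$ for $h(\sum_jq_jp_j)$. Let $\gamma>0$ be the least value of $|h(p_j)|$ over all $h\in\mathcal G$ and all $j$. For $t>0$, let $E(q,t)$ be the linear span of the functions $h\in\mathcal G$ with $|h(q)|\le t$.

There is an $\varepsilon>0$ such that (22) holds for all $q\in\Delta$ and $0<t<\varepsilon$.

(22) a. $\dim E(q,t)\le k-1$.

$\qquad$ b. $|h(q)|<\gamma$ for every $h\in\mathcal G\cap E(q,t)$.

For (22a), take any $k$ independent members of $\mathcal G$. They have no common zero in $\Delta$, so the maximum of their absolute values has a positive minimum on this compact set. Choose $\varepsilon$ below all these finitely many minima.

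For (22b), whenever a member of $\mathcal G$ lies in the span of a subset of $\mathcal G$, fix one linear combination that expresses it. Let $B\ge1$ bound the sum of the absolute values of the coefficients in each of these finitely many combinations. Choose $\varepsilon<\gamma/B$.

Define the *label* $\lambda(q,t)\in\{+,-,0\}^{\mathcal G}$ as follows. Its entry at $h$ is $0$ if $h\in E(q,t)$, and is the sign of $h(q)$ otherwise. For each $\sigma\in\{+,-,0\}^{\mathcal G}$, let $\varphi_\sigma(q)$ be the Lebesgue measure of the set of $t\in(0,\varepsilon)$ with $\lambda(q,t)=\sigma$. These functions have three properties.

*First*, at each $q$ they sum to $\varepsilon$, and at most $k$ of them are nonzero. Indeed, $E(q,t)$ grows with $t$, so it takes at most $k$ values by (22a). For fixed $q$, this space determines the label.

*Second*, they are continuous. The label is determined by which of the inequalities $h(q)>t$ and $h(q)<-t$ hold. For two points $q$ and $q'$, these truth values differ on a set of $t$ of measure at most $2\sum_h|h(q)-h(q')|$.

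*Third*, if $q$ and $q'$ have disjoint supports, then no $\varphi_\sigma$ is nonzero at both. By hypothesis, some $h\in\mathcal G$ separates the support of $q$ from its complement. So $h(q)$ and $h(q')$ have opposite signs, and both have absolute value at least $\gamma$. By (22b), all labels of $q$ have one nonzero entry at $h$, and all labels of $q'$ have the opposite entry.

Now consider the set $\Sigma$ of vectors $z\in\mathbb R^{2k+1}$ with $\sum_jz_j=0$ and $\sum_j|z_j|=2$. Radial projection identifies it with $S^{2k-1}$ and preserves antipodes. The positive and negative parts $z^+$ and $z^-$ lie in $\Delta$ and have disjoint supports. Put $d_\sigma(z)=\varphi_\sigma(z^+)-\varphi_\sigma(z^-)$. Choose distinct real numbers $a_\sigma$, and define (23).

(23) $\quad\Phi(z)=\sum_\sigma d_\sigma(z)\,\big(a_\sigma,\ a_\sigma^2,\ \dots,\ a_\sigma^{2k-1}\big)\ \in\ \mathbb R^{2k-1}$

This map is continuous and odd, so it vanishes at some $z$. By the first property, $\sum_\sigma d_\sigma(z)=0$ as well. Thus $\sum_\sigma d_\sigma(z)a_\sigma^m=0$ for $m=0,\dots,2k-1$.

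At most $2k$ of the numbers $d_\sigma(z)$ are nonzero. Since Vandermonde matrices are invertible, they must all be zero. But the first and third properties show that they are not all zero. This is a contradiction. □

### A.5 Proof of claim 10

I use the lemma of Sauer (1972) and Shelah (1972). It says that a set of sign vectors on $T$ coordinates has at most $D=\sum_{j\le k}\binom Tj$ members, unless it realizes all sign patterns on some $k+1$ coordinates.

*Proof.* Fix a cover, and write $h_S$ for the function (7) of the form $x_S$. Choose a strictly positive weight vector $\boldsymbol\theta^t$ that generates $L_t$. Then $h_S(\boldsymbol\theta^t)$ is negative for $t\in S$ and positive otherwise. The proof has three parts.

*First*, a flat $Z$ of codimension $k$ lies on the hyperplanes of at most $D$ forms. The linear functions that vanish on $Z$ form a space of dimension $k$. Hence, for any $k+1$ of the points $\boldsymbol\theta^t$, there are coefficients $\mu_t$, not all zero, such that $\sum_t\mu_th(\boldsymbol\theta^t)=0$ for every $h$ in this space. No such $h$ can have the sign of $\mu_t$ at every one of these points where $\mu_t\ne0$. By the lemma, the space realizes at most $D$ patterns of nonzero signs on $\boldsymbol\theta^1,\dots,\boldsymbol\theta^T$. Distinct sets $S$ give distinct patterns.

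*Second*, for each $J\subseteq\{1,\dots,2k+1\}$ with $1\le|J|\le k$, choose $Y_J\in\mathcal Y$ uniformly and independently. Call the forms $x_{J\cup Y_J}$ *sampled*.

Every split of $\{1,\dots,2k+1\}$ into two nonempty parts has a part $J$ of size at most $k$. The function $h_{J\cup Y_J}$ separates the corresponding points $\boldsymbol\theta^t$. Claim 9 therefore applies to $\boldsymbol\theta^1,\dots,\boldsymbol\theta^{2k+1}$, whose convex hull lies in the open orthant $K$. So, for every outcome of the sampling, some flat of codimension $k$ meets $K$ and lies on the hyperplanes of $k$ distinct sampled forms.

*Third*, any $k$ given distinct forms are all sampled with probability at most $|\mathcal Y|^{-k}$. Indeed, forms with the same part $J$ are never sampled together, and forms with different parts $J$ are sampled independently. By the first part, a given flat of codimension $k$ thus lies on the hyperplanes of $k$ sampled forms with probability at most $D^k|\mathcal Y|^{-k}$.

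Let $\mathcal H$ be the set of all hyperplanes of the cover. The second part and a union bound over the flats that meet $K$ give (24).

(24) $\quad 1\ \le\ f(K,\mathcal H)\,D^k\,|\mathcal Y|^{-k}$

By claim 1, the cover generates at least $f(K,\mathcal H)\ge(|\mathcal Y|/D)^k$ languages. □

### A.6 Proof of claims 7 and 8

*Proof of claim 7.* For (a), apply claim 10 with $k=\lfloor T/16\rfloor$, taking for $\mathcal Y$ all subsets of $\{2k+2,\dots,T\}$. Then $\log_2|\mathcal Y|\ge7T/8-1$. The binary entropy of $1/16$ is less than $0.3373$, so the standard entropy bound on binomial sums gives $\log_2D\le0.3373\,T$. Since $k\ge(T-15)/16$, inequality (17) yields (25).

(25) $\quad\log_2\kappa\ \ge\ \dfrac{T-15}{16}\,(0.5377\,T-1)$

The right side is at least $T^2/32$ iff $0.0377\,T^2-9.0655\,T+15\ge0$. This holds for all $T\ge250$.

For (b), use the cover (6). A candidate $y$ wins for $x$ iff the total weight of the languages that select $y$ exceeds the corresponding total for every other candidate. All winners are thus determined by the signs of the nonzero linear functions with coefficients in $\{-1,0,1\}$. There are fewer than $3^T$ such functions.

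Since (4) is strict, every HG language is generated by a positive weight vector at which none of them vanishes. By claim 1, there are at most $\sum_{j<T}\binom{3^T}{j}\le3^{T^2}$ languages. □

*Proof of claim 8.* For the lower bound, take $k=\lfloor(s+1)/4\rfloor$, and let $\mathcal Y$ consist of the subsets of $\{2k+2,\dots,T\}$ of size $s-k$. All the forms required by claim 10 have at most $s$ structures. For fixed $s$, we have $|\mathcal Y|=\Theta(T^{s-k})$ and $D=\Theta(T^k)$. Hence (17) is of order $T^{k(s-2k)}$. Checking the four residues of $s$ modulo $4$ shows that $k(s-2k)=\lfloor s^2/8\rfloor$.

For the upper bound, let $T>s$ and list the forms in any order. If $x_S$ is the $q$th form, put $c_S=(T+1)^q-1$. Use $T$ constraints. Candidate $+$ violates $C_t$ once for each $t\in S$, and candidate $-$ violates $C_t$ exactly $c_S$ times for each $t\notin S$. Writing $\theta(S)=\sum_{t\in S}\theta_t$, we get (26).

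(26) $\quad h_S(\boldsymbol\theta)=c_S\,\theta(S^c)-\theta(S)$

Putting all the weight on $C_t$ generates $L_t$, so this is a cover.

Suppose that the functions of $S_1,\dots,S_m$, listed in the chosen order, vanish at a positive vector $\boldsymbol\theta$. Scale it so that its coordinates sum to $1$. By (26), $\theta(S_a^c)=(T+1)^{-q_a}$, where $1\le q_1<\dots<q_m$ are the positions of these forms in the list.

Let $t_0$ be an index of largest weight, and let $t_a$ be an index of largest weight in $S_a^c$. Then $\theta_{t_0}\ge1/T>\theta(S_b^c)$ for all $b$, and $\theta_{t_a}\ge\theta(S_a^c)/T>\theta(S_b^c)$ for $a<b$. Hence $S_b$ contains $t_0,\dots,t_{b-1}$. These indices are distinct, because $S_a$ contains $t_0,\dots,t_{a-1}$ but not $t_a$. In particular, $m\le s$.

There are at most $T^m$ choices of $t_0,\dots,t_{m-1}$, and then $O(T^{s-b})$ choices of each $S_b$. The total exponent is $m+\sum_{b=1}^m(s-b)\le s(s+1)/2$. Summing over $m\le s$ and applying claim 1 gives the upper bound. □
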